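# The Price of Projection: Monarch Matrices Have the Optimal Parameter Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning a dense weight matrix into a structured one calls for a projection algorithm, which finds the closest matrix in a structured class. Monarch matrices contain the butterfly matrices and admit optimal projection, but they leave two gaps: (1) they use $2n^{3/2}$ parameters where butterflies use $2n\log n$, and (2) the projection does not extend to the products that make them expressive. Assuming the hypergraph planted clique conjecture, we prove that neither gap can be closed.

No class with $O(n^{3/2-\varepsilon})$ parameters, whatever its form, both contains the butterfly matrices and has a polynomial-time projection. For butterflies with $r\times r$ blocks, the optimal count is $n^{3/2}\sqrt r$, up to a factor $n^\varepsilon$. A projectable class containing the product class $\mathcal{MM}^*$ needs $n^{7/4-\varepsilon}$ parameters. Under a worst-case assumption on 3SAT alone, no class containing the butterfly matrices with polylogarithmic overhead is projectable.

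## 1 Introduction

Structured matrices reduce the cost of large neural networks. An ideal class of them would have three properties. It would be *expressive*, containing the fast transforms. It would be *compact*, using about as many parameters as those transforms do. And it would be *projectable*, so that a pretrained dense matrix can be replaced by its best approximation in the class.

Kaleidoscope matrices [2] have the first two properties. Dao et al. [1] identify the third as a long-standing obstacle. They obtain it by enlarging the butterfly class $\mathcal B$ to the Monarch class $\mathcal M$, where projection reduces to singular value decompositions (SVDs). Two questions remain.

**Compactness.** The enlargement costs a factor of about $\sqrt n$ in parameters. Could a better relaxation avoid this? Hardness of projecting onto $\mathcal B$ itself would not settle the question, because a larger class can be easier. We need a lower bound that applies to all classes at once.

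**Expressiveness.** The representation theorems of [1] for convolutions and Toeplitz matrices use the product class $\mathcal{MM}^*$. For this class, [1] gives only an exact factorization algorithm, under a nondegeneracy assumption. Is $\mathcal{MM}^*$, or some slightly larger class, projectable?

We answer both questions negatively, under the assumptions of Section 2.3.

- In the **butterfly** setting (Sections 3.2 and 3.3), the exponent $3/2$ is optimal. The rank-$r$ version of Monarch is likewise optimal for block butterflies.
- In the **product** setting (Section 3.4), every projectable class containing $\mathcal{MM}^*$ is polynomially larger than $\mathcal{MM}^*$.
- In the **worst-case** setting (Section 3.5), the three properties are incompatible unless 3SAT has an $O(2^{n^{1-\gamma}})$-time randomized algorithm for some $\gamma>0$.

## 2 Related Work and Background

### 2.1 Related Work

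**Structured approximation.** Rudra [4] surveys the search for expressive classes. Le, Zheng, Riccietti and Gribonval [5] approximate the best butterfly matrix within a factor $O(\sqrt{\log n})$ in error, as do Persson et al. [6]. Our bounds concern optimal or nearly optimal error, which is the guarantee that Monarch provides.

The closest hardness result is that of Le, Riccietti and Gribonval [7]: approximation by two factors with prescribed supports is NP-hard. There the supports are part of the input, and the output must respect them. Here the benchmark is a fixed standard class, and the output may have any form.

Pseudorandom fast matrices also obstruct compression [8, 9]. The real orthogonal construction in those works assumes that Kac's walk is pseudorandom. This approach cannot apply to $\mathcal B$, whose members are easy to recognize.

**Reductions.** Planted clique reductions for estimation problems were developed by Berthet and Rigollet [10], and hypergraph versions by Zhang and Xia [11]. We use the cloning idea of Brennan, Bresler and Huleihel [13]. We also use the principle, familiar from improper learning [14], that a small class cannot fit noise.

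Our worst-case proof adapts Hirahara's use of random keys to relate description length to set size [15]. It also uses the conditioning argument of Barak, Raghavendra and Steurer [16], and color coding [19].

### 2.2 Butterfly and Monarch Matrices

Let $n=2^L$ with $L$ even. The **butterfly network** has levels $0,\dots,L$, each a copy of $\{0,1\}^L$. An edge from level $s-1$ to level $s$ may change only the $s$-th least significant bit. There is one path from input $j$ to output $i$. Its node at level $s$ is
$$\nu_s(i,j)=(\text{high }L-s\text{ bits of }j,\ \text{low }s\text{ bits of }i).$$

A **butterfly matrix** puts a weight on every edge, and its $(i,j)$ entry is the product of the weights on this path. These matrices form the class $\mathcal B$.

The entries whose paths pass through a given node of level $L/2$ form a $\sqrt n\times\sqrt n$ submatrix, which we call a *slice*. The **Monarch class** $\mathcal M$ consists of the matrices whose $n$ slices all have rank at most one [1, Section 3.3].

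For **block butterfly matrices** $\mathcal B_r$ [3], let $n=r2^L$ and put an $r\times r$ matrix on every edge. The product along a path gives an $r\times r$ block. There are now $n/r$ slices, each of side $\sqrt{nr}$ and rank at most $r$. Let $\mathcal M_r\supseteq\mathcal B_r$ be the class of all matrices satisfying these rank bounds. It has $2n^{3/2}\sqrt r$ parameters, and truncating the SVD of each slice projects onto it optimally.

Finally, after conjugation by a fixed permutation, $\mathcal{MM}^*$ consists of the matrices with $\sqrt n\times\sqrt n$ blocks
$$M_{bc}=X_bD_{bc}Y_c^\top,\tag{1}$$
where $X_b,Y_c$ are arbitrary square matrices and the $D_{bc}$ are diagonal [1, Section 3.4].

### 2.3 Hardness Assumptions

Throughout, *efficient* means randomized polynomial time.

**Assumption 2.1 ($\mathrm{PC}_d$).** Fix any $\tau\in(0,1/2)$. No efficient test distinguishes, with error probability tending to zero, between

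- a random $d$-uniform hypergraph on $N$ vertices with edge probability $1/2$, and
- the same hypergraph with a clique added on $\lceil N^\tau\rceil$ random vertices.

$\mathrm{PC}_2$ is the planted clique conjecture. The *hypergraph planted clique conjecture* asserts $\mathrm{PC}_d$ for every fixed $d\ge2$. Our formulation is implied by Conjecture 1 of Luo and Zhang [12], who review the evidence for it.

**Assumption 2.2 (randomized Almost-ETH).** For no $\gamma>0$ does 3SAT on $n$ variables have a randomized $O(2^{n^{1-\gamma}})$-time algorithm.

This is the randomized form of the weakening of the Exponential Time Hypothesis proposed in [17].

## 3 The Price of Projection: Definitions & Lower Bounds

Section 3.1 specifies the classes and algorithms that we rule out. The remaining subsections state the bounds, and Appendix B contains the proofs.

### 3.1 Parametrized Classes and Projection Algorithms

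**Definition 3.1.** A class $\mathcal C$ *has $P=P(n)\le n^2$ parameters* if, for some constant $K$, its $n\times n$ members lie in a union of at most $n^{KP}$ images of polynomial maps $\mathbb R^P\to\mathbb R^{n\times n}$ of degree at most $n^K$.

The union allows learned supports and permutations. For example, the matrices computed by linear circuits with $P\ge n$ wires, with arbitrary wiring and real weights, form a class with $P$ parameters.

**Definition 3.2.** A *$\delta$-projection for $\mathcal S$ into $\mathcal C$* is an efficient algorithm that takes an integer matrix $A$ and returns a rational matrix $\hat M$ within Frobenius distance $n^{-10}$ of $\mathcal C$. With probability at least $2/3$, it satisfies
$$\|A-\hat M\|_F^2\le(1+\delta)\inf_{M\in\mathcal S}\|A-M\|_F^2+1.\tag{2}$$

The two tolerances account for finite precision. An efficient optimal projection onto any class $\mathcal C\supseteq\mathcal S$ is a $0$-projection for $\mathcal S$ into $\mathcal C$. The algorithm need not produce a factorization of its output.

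### 3.2 Optimality of the Set $\mathcal M$ of Monarch Matrices

Theorem 1 of [1] gives a $0$-projection for $\mathcal B$ into a class with $2n^{3/2}$ parameters. Our main result is the matching lower bound.

**Theorem 1.** *Assume the hypergraph planted clique conjecture, and let $\varepsilon>0$. There is no $0$-projection for $\mathcal B$ into any class with $O(n^{3/2-\varepsilon})$ parameters.*

To see where the exponent comes from, write $n=q^p$ for a large constant $p$. An entry is then addressed by $2p$ base-$q$ digits. A *box* restricts each digit to a random set of slightly fewer than $\sqrt q$ values. It has about $n$ entries, and under $\mathrm{PC}_{2p}$ it cannot be detected in noise.

The key observation is that the paths of a box visit only about $\sqrt n$ of the $n$ nodes at *every* level of the network. About $\sqrt n$ random boxes can therefore be routed almost disjointly, so one butterfly matrix represents most of their union. If we plant these boxes in noise, that butterfly matrix reduces the squared error by about $n^{3/2}$.

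A projection must do as well. A class with $P$ parameters can remove only about $P$ units of squared error by fitting noise. So if $P\ll n^{3/2}$, the output correlates with a constant fraction of the boxes.

We take one box from the planted clique instance and generate all the others ourselves. The algorithm cannot tell which is which. With constant probability, its output therefore correlates with the unknown box. A second copy of the instance, with independent noise, detects this correlation.

### 3.3 General Block Size and Accuracy

Theorem 1 follows from the case $\beta=0$, $\gamma=1/2$ of the next result. Here $n$ ranges over the values for which $r$ and $n/r$ are powers of four.

**Theorem 2.** *Assume the hypergraph planted clique conjecture. Fix a rational $\beta\in[0,1)$, a number $0<\gamma\le(1-\beta)/2$, and $\varepsilon>0$. Put $r=n^\beta$ and $\delta=n^{-\gamma}$. There is no $\delta$-projection for $\mathcal B_r$ into any class with*
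$$O\!\left(n^{-\varepsilon}\cdot\frac{nr}{\delta}\right)$$
*parameters.*

The class $\mathcal B_r$ has $O(nr\log n)$ parameters, so accuracy $\delta$ forces an overhead of nearly $1/\delta$. At $\delta=\sqrt{r/n}$ the bound becomes $n^{3/2-\varepsilon}\sqrt r$. The class $\mathcal M_r$ matches it, even with $\delta=0$.

### 3.4 Projection for $\mathcal{MM}^*$ Matrices

The class $\mathcal{MM}^*$ has $3n^{3/2}$ parameters, but one of its members can hold about $n^{3/4}$ boxes.

**Theorem 3.** *Assume $\mathrm{PC}_4$, and let $\varepsilon>0$. There is no $0$-projection for $\mathcal{MM}^*$ into any class with $O(n^{7/4-\varepsilon})$ parameters.*

Thus optimal projection is possible for two block-diagonal factors and becomes intractable at three. It stays intractable even if the output may use $n^{1/4-\varepsilon}$ factors.

### 3.5 Bounds from Other Assumptions

**Theorem 4.** *Let $\varepsilon\in(0,1)$. There is no $0$-projection for $\mathcal B$ into any class with*

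1. *$O(n^{4/3-\varepsilon})$ parameters, assuming the planted clique conjecture for graphs;*
2. *$O(n\cdot2^{(\log n)^{1-\varepsilon}})$ parameters, assuming randomized Almost-ETH.*

Part 2 uses a different reduction, from Densest $k$-Subgraph. Each vertex receives a long random key, and each edge contributes products of two keys to the input matrix. A butterfly matrix can store the keys of about $k$ vertices. We show that no short description does much better than storing the keys of a dense subgraph.

## 4 Using the Bounds in Model Design

- For **expressive families**, a class containing all linear circuits of size $O(n\log n)$ and depth $O(\log n)$ contains $\mathcal B$. By Theorem 4, no such class with $n\,\mathrm{polylog}(n)$ parameters is projectable. This covers the corresponding levels of the kaleidoscope hierarchy and any replacement for them.
- For **higher-order Monarch matrices**, merging the butterfly factors into $p$ nearly equal groups gives $O(n^{1+1/p})$ parameters. Theorem 1 rules out efficient optimal projection for every fixed $p\ge3$.
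- For **dense-to-sparse fine-tuning**, Theorem 2 determines the cost of always matching the best block butterfly with $s\approx nr$ parameters. The required output size is about $\sqrt{s\cdot n^2}$, the geometric mean of the structured and dense sizes.

## 5 Conclusion

Under the hypergraph planted clique conjecture, Monarch matrices have the smallest parameter exponent of any projectable class containing the butterfly matrices. Their projection theorem also cannot be extended to $\mathcal{MM}^*$.

All our bounds are conditional. They concern optimal or inverse-polynomially accurate projection of arbitrary inputs, so they leave room for constant-factor approximations and for methods tailored to trained weights. We do not know whether $7/4$ is the right exponent for $\mathcal{MM}^*$, or whether Theorem 2 is tight when $\gamma<(1-\beta)/2$.

## A Notation Review

Matrix norms and inner products are Frobenius, and $\log$ has base two. We work over $\mathbb R$. Complex output classes reduce to this case by taking real parts, which at most doubles the parameter count and does not increase the error.

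For an input $A$, define
$$\operatorname{gain}(M)=\|A\|^2-\|A-M\|^2=2\langle A,M\rangle-\|M\|^2.$$
The largest gain of a scalar multiple of $M\neq0$ is $\langle A,M\rangle^2/\|M\|^2$.

We add $0$ to $\mathcal C$, run the projection $n$ times, and keep the best of its outputs and $0$. We may therefore assume that (2) fails with probability at most $2^{-n}$, and that $\operatorname{gain}(\hat M)\ge0$ always. All our inputs satisfy $\|A\|\le n^2$, so $\|\hat M\|\le2n^2$.

We ignore exponentially small errors in sampling rational probabilities.

## B Theory

### B.1 Covering a Parametrized Class

The next lemma is the only property of the output class that we use.

**Lemma B.1.** *Suppose $\mathcal C$ has $P\ge2$ parameters. There are a number $h=O(P\log n)$, with $h\ge\log n$, and a set $\mathcal N$ of at most $e^h$ matrices such that every possible output of norm at most $2n^2$ is within $2n^{-10}$ of $\mathcal N$.*

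*Proof.* For one of the parametrizing maps $f$, consider the polynomials $f_{ij}-z$ with $z\in n^{-11}\mathbb Z\cap[-3n^2,3n^2]$. Any $k\ge P\ge2$ polynomials of degree at most $D$ in $P$ variables realize at most $(50Dk/P)^P$ sign patterns [18, Theorem 6.2.1]. Here this bound is $n^{O(P)}$.

Two matrices with entries in $[-3n^2,3n^2]$ and the same pattern are within $n^{-10}$ of each other. Choose one such matrix for each pattern that has one, and take the union over all $n^{O(P)}$ maps. ∎

### B.2 From Packing Boxes to Hardness

Fix $d$ and $\tau$. Given $N$, let $q$ be the largest power of $16$ with $dq\le N$, and put
$$\kappa=2q\lceil N^\tau\rceil/N=\Theta(q^\tau).$$
A *size vector* is a tuple of integers $\kappa_1,\dots,\kappa_d\in[\kappa/4,\kappa]$. Its volume is $v=\prod_i\kappa_i=\Theta(\kappa^d)$.

A *layout* consists of a dimension $n=q^{\Theta(1)}$ and $H$ efficiently computable injections $[q]^d\to[n]^2$ with disjoint images. We call these images *hosts*. A *random box* is the 0/1 indicator matrix of the image of $S_1\times\dots\times S_d$ in a uniformly random host. Here the $S_i$ are independent uniform $\kappa_i$-subsets of $[q]$.

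**Definition B.2.** A class $\mathcal S$ *packs $R$ boxes* if the following holds for every size vector. Given independent random boxes $B_1,\dots,B_R$, one can choose $M\in\mathcal S$ such that
$$0\le M\le\sum_lB_l\ \text{ entrywise},\qquad \mathbb E\sum_{i,j}M_{ij}\ge Rv/2.$$

Write $E=R\kappa^d$ for the nominal planted mass and $V=Hq^d$ for the total host area.

**Proposition B.3.** *Let $\mathcal S$ be closed under scalar multiplication and pack $R\ge1$ boxes, where $R$ is efficiently computable. Suppose that, for a constant $\alpha>0$ and all large $N$,*
$$\text{(a) } P\le n^{-\alpha}E,\qquad \text{(b) } n^\alpha\delta\le E/V\le n^{-\alpha},\qquad \text{(c) } 1+R/H\le n^{-\alpha}\kappa^d.$$
*Then a $\delta$-projection for $\mathcal S$ into a class with $P$ parameters refutes $\mathrm{PC}_d$.*

*Proof.* Choose $d$ disjoint sets of $q$ vertices. The hyperedges with one vertex in each set give a 0/1 tensor indexed by $[q]^d$. In the null case its entries are independent fair bits.

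In the planted case, the clique meets the parts in sets $S_1,\dots,S_d$. Their sizes are hypergeometric with mean $\kappa/2$, so they form a size vector with probability $1-o(1)$. Condition on such sets. The tensor equals one on their product and has independent fair bits elsewhere.

**Cloning.** Put
$$J=\lceil\log n\rceil,\qquad\Lambda=4J,\qquad\theta=\Lambda J,\qquad\pi=(1-1/\Lambda)^{2J}\ge1/2.$$
A *background bit* is a Bernoulli$(1-1/\Lambda)$ variable.

First change each zero to one independently with probability $2\pi-1$. Each unplanted entry is now Bernoulli$(\pi)$. Then replace each one by $2J$ ones, and each zero by $2J$ independent background bits conditioned on not all being one.

This gives $2J$ tensors. Each equals one on the planted product, if there is one. All remaining bits are independent background bits.

Group the tensors into $J$ pairs. Run Algorithm 1 on every pair with every size vector, using fresh randomness. Report a planted clique if any run accepts. There are polynomially many runs.

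> **Algorithm 1: Detecting a box with a projection algorithm**
>
> **Require:** Tensors $T,T'$ and a size vector.
>
> 1. Draw one uniform permutation of $[q]$ for each axis, and apply these permutations to both tensors.
> 2. Choose a uniform host. Write $T$ into that host of a matrix $A$, and $T'$ into the same host of a matrix $A'$.
> 3. Fill the other hosts of $A$ with independent background bits. Draw $R-1$ random boxes and set their entries in $A$ to one.
> 4. In both matrices, replace each written zero by $1-\Lambda$. Set all unwritten entries to zero.
> 5. Project $A$ to obtain $\hat M$. Let $y$ be the norm of $\hat M$ restricted to the chosen host.
> 6. Accept if $\langle A',\hat M\rangle>\theta y$.

After step 4, each background entry has mean zero and lies in an interval of length $\Lambda$. Let $Z$ be a matrix whose entries are independent and each either of this kind or zero. Hoeffding's inequality gives, for every fixed $Y$,
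$$\Pr\big[|\langle Z,Y\rangle|>u\Lambda\|Y\|\big]\le2e^{-2u^2}.\tag{3}$$

**Null case.** Given the chosen host, $A'$ is independent of $\hat M$. By (3), a run accepts with probability at most $2e^{-2J^2}$. So with probability $1-o(1)$, no run accepts.

**Planted case.** Consider the $J$ runs with the correct size vector. They are independent, so it suffices to show that each accepts with probability $\Omega(1)$.

Let $B_1$ be the hidden box, and let $B_2,\dots,B_R$ be the added boxes. They are independent random boxes, and the conditional law of $A$ depends only on their union. Hence the joint law of the boxes and $\hat M$ is invariant under permuting the boxes.

Put
$$B=\sum_lB_l,\qquad F=\min(B,1),\qquad Z=A-F,\qquad W^2=Rv=\Theta(E).$$
Given the boxes, $Z$ satisfies (3). By (c), $W^2=\Omega(n^\alpha)$. Let $M$ be the matrix from Definition B.2, and let $\mu=\lceil3/\alpha\rceil$.

The following statements hold together with probability $1-o(1)$.

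1. *Every entry of $B$ is at most $\mu$.* An entry in a host is binomial with mean $Rv/V\le n^{-\alpha}$, so it reaches $\mu$ with probability at most $n^{-3}$.
2. *$\|B-F\|=o(W)$.* This follows from Markov's inequality, because
$$\mathbb E\|B-F\|^2\le\mathbb E\sum_{i,j}B_{ij}(B_{ij}-1)\le V(Rv/V)^2\le n^{-\alpha}W^2.$$
3. *If host $g$ contains $R_g$ boxes, then $\sum_gR_g^2\le n^{-\alpha/2}W^2$.* The expectation is at most $R(1+R/H)=O(n^{-\alpha}W^2)$.
4. *$|\langle Z,Y\rangle|\le\Lambda\sqrt h\,\|Y\|$ for all $Y\in\mathcal N$, and $|\langle Z,M\rangle|\le\theta\|M\|$.* Apply (3) and a union bound.
5. *Inequality (2) holds.*

The sum of the entries of $M$ is $\langle F,M\rangle$. It is at most $W^2$ and has mean at least $W^2/2$. Thus it is at least $W^2/4$ with probability at least $1/3$. Suppose that this event and statements 1–5 all hold.

*The output correlates with $B$.* Since $\|M\|^2\le\mu\langle F,M\rangle$,
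$$\frac{\langle A,M\rangle}{\|M\|}\ge\frac{W}{2\sqrt\mu}-\theta.$$
By (b), $\delta\|A\|^2\le\delta\Lambda^2V=o(W^2)$. Applying (2) to the best multiple of $M$ gives
$$\operatorname{gain}(\hat M)\ge(1-o(1))\frac{W^2}{4\mu}.$$
So $U=\hat M/\|\hat M\|$ satisfies $\langle A,U\rangle\ge(1-o(1))W/(2\sqrt\mu)$.

We also have $1\le\operatorname{gain}(\hat M)\le2n^2\|\hat M\|$ and $\|Z\|\le\Lambda n$. Approximating $\hat M$ by a point of $\mathcal N$, and using statement 4 and (a), gives
$$|\langle Z,U\rangle|\le2\Lambda\sqrt h+1=o(W).$$
Together with statement 2, this yields, for large $n$,
$$\langle B,U\rangle\ge\frac{W}{3\sqrt\mu}.\tag{4}$$

*The output correlates with many individual boxes.* Let $x_l=\langle B_l,U\rangle$, and let $y_l$ be the norm of $U$ on the host of $B_l$. Call $l$ *good* if $x_l>2\theta y_l$. This definition makes sense for every outcome, with no index good when $\hat M=0$.

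By Cauchy–Schwarz and statement 3, $\sum_ly_l\le n^{-\alpha/4}W$. Hence (4) gives
$$\sum_{l\text{ good}}x_l\ge\frac{W}{4\sqrt\mu}.$$
On the other hand,
$$\sum_lx_l^2\le v\sum_{i,j}B_{ij}U_{ij}^2\le\mu v.$$
By Cauchy–Schwarz again, at least $R/(16\mu^2)$ indices are good.

This conclusion holds with probability at least $1/3-o(1)$. By symmetry among the boxes,
$$\Pr[1\text{ is good}]\ge\frac{1/3-o(1)}{16\mu^2}.$$

Finally, condition on the boxes and $\hat M$. The matrix $A'-B_1$ is supported on the chosen host and still satisfies (3). So if index 1 is good, the run accepts with probability $1-o(1)$. ∎

### B.3 Packing Boxes into a Butterfly Matrix

Index the rows of $\mathcal B_r$ by $(i,u)\in\{0,1\}^L\times[r]$, and likewise the columns. Suppose every box $l$ has a row set of the form $I_l\times U_l$ and a column set of the form $I'_l\times U'_l$. We say that it *visits* the nodes $\nu_s(i,j)$ with $(i,j)\in I_l\times I'_l$.

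**Lemma B.4.** *If a random box visits each node with probability at most $\omega$, then $\mathcal B_r$ packs*
$$R=r\left\lfloor\frac1{2(L+1)\omega}\right\rfloor$$
*boxes.*

*Proof.* Divide the boxes into $r$ fixed color classes of equal size. A node is *private* to a box if that box visits it and no other box of the same color does.

Put a diagonal matrix on each edge. Its $e$-th entry is one if both endpoints are private to the same box of color $e$, and zero otherwise.

For an output $i$, define an $r\times r$ matrix $X_i$. Its $e$-th column is $\mathbf 1_{U_l}$ if $i$ is private to a box $l$ of color $e$, and zero otherwise. Define $Y_j$ for each input $j$ in the same way, using $U'_l$. Multiply the edges entering output $i$ on the left by $X_i$, and the edges leaving input $j$ on the right by $Y_j^\top$.

The resulting matrix $M\in\mathcal B_r$ has $(i,j)$ block
$$\sum_l\mathbf 1_{U_l}\mathbf 1_{U'_l}^\top,$$
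summed over the boxes to which the entire path from $j$ to $i$ is private. For any such box, $i\in I_l$ and $j\in I'_l$. Hence $0\le M\le\sum_lB_l$.

Condition on box $l$ and fix one of its paths. Another box of its color visits this path with probability at most $(L+1)(R/r)\omega\le1/2$. So each box contributes at least $v/2$ to the expected sum of the entries of $M$. ∎

**Proof of Theorem 2, and hence of Theorem 1.** Choose an integer $t>3/\varepsilon$ such that $\gamma t\ge2$ and $a=\beta t$ is an integer. Put
$$w=\lceil2\gamma t\rceil-2\ge2,\qquad p=a+w,\qquad d=2p,\qquad n=q^t.$$
Then $r=q^a$. Also $p\le t$, because $2\gamma\le1-\beta$.

The hosts are the $H=q^{t-p}$ diagonal blocks of side $q^p$. Within a host, the $d$ coordinates are the $p$ base-$q$ digits of the row and the $p$ digits of the column. The lowest $a$ digits give the position in an $r\times r$ block, so the boxes have the form required by Lemma B.4.

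Consider a node $\nu_s(i,j)$ visited by a box. Its top $t-p$ digits name the host, because $i$ and $j$ agree there. Of its remaining $w$ digits, at most one mixes bits of $i$ and $j$. Each of the others must belong to a different one of the independent sets defining the box. We may therefore take
$$\omega=H^{-1}(\kappa/q)^{w-1}.$$
Lemma B.4 gives
$$R=\Theta\!\left(Hq^a(q/\kappa)^{w-1}/\log q\right).$$
In particular, $R\ge H$ for large $q$.

Up to logarithmic factors, the quantities in Proposition B.3 are powers of $q$ whose exponents depend continuously on $\tau$:

| Quantity | Limiting exponent as $\tau\to1/2$ |
|---|---|
| $E$ | $t+a+(w-1)/2$ |
| $E/V$ | $-(w+1)/2$ |
| $(1+R/H)/\kappa^d$ | $-(w+1)/2$ |

By the choice of $t$ and $w$,
$$\frac{w-1}2\ge\gamma t-\frac32>(\gamma-\varepsilon)t,\qquad 0<\frac{w+1}2<\gamma t.$$
We have $P=O(q^{t+a+(\gamma-\varepsilon)t})$ and $\delta=q^{-\gamma t}$. So (a)–(c) hold for some fixed $\tau<1/2$ and $\alpha>0$, and Proposition B.3 applies. ∎

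**Proof of Theorem 4, part 1.** Take $d=2$, $r=1$ and $n=q^{3/2}=2^L$. A host fixes the low $L/3$ bits of the row and the high $L/3$ bits of the column. There are $H=q$ hosts, each of size $q\times q$.

For $L/3\le s\le2L/3$, a node at level $s$ determines the host. It is therefore visited with probability at most $1/q$.

At any other level, the host fixes either all the row bits or all the column bits that appear in the node. A box thus visits at most $\kappa$ nodes there. The law of a box is invariant under bitwise translations of rows and columns, so all $n$ nodes of the level are equally likely to be visited. Each has probability at most $\kappa/n\le1/q$.

Lemma B.4 gives $R=\Theta(q/\log q)$. Hence
$$E=\Theta(q^{1+2\tau}/\log q),\qquad V=q^3,\qquad R/H\le1.$$
Since $q^2=n^{4/3}$, Proposition B.3 applies with $\delta=0$ and $\tau$ close to $1/2$. ∎

### B.4 Packing Boxes into an $\mathcal{MM}^*$ Matrix

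**Proof of Theorem 3.** Take $d=4$ and $n=q^2$. Use a single host, which sends $(b,u,c,u')$ to entry $(u,u')$ of block $(b,c)$ in (1). Write box $l$ as $I_l\times U_l\times I'_l\times U'_l$.

Divide $R=q\lfloor q/(4\kappa)\rfloor$ boxes into $q$ equal color classes. A block row $b$ is *private* to box $l$ if $b\in I_l$ and no other box of that color uses block row $b$. Define private block columns in the same way. Set the factors in (1) as follows, with all other entries zero.

- Column $e$ of $X_b$ is $\mathbf 1_{U_l}$ if $b$ is private to a box $l$ of color $e$.
- Column $e$ of $Y_c$ is $\mathbf 1_{U'_l}$ if $c$ is private to a box $l$ of color $e$.
- The $e$-th diagonal entry of $D_{bc}$ is one if $b$ and $c$ are private to the same box of color $e$.

The resulting matrix is the sum of the boxes, each restricted to its private block rows and columns. A given entry of a box is lost with probability at most $2(R/q)(\kappa/q)\le1/2$. So $\mathcal{MM}^*$ packs $R$ boxes.

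We have
$$E=\Theta(q^{2+3\tau}),\qquad E/V=\Theta(q^{3\tau-2}),\qquad(1+R)/\kappa^4=\Theta(q^{2-5\tau}).$$
As $\tau\to1/2$, the exponents tend to $7/2$, $-1/2$ and $-1/2$. Since $q^{7/2}=n^{7/4}$, Proposition B.3 completes the proof. ∎

### B.5 The Worst-Case Reduction

We use Theorem 1 of Manurangsi [17]. For each $\varepsilon'\in(0,1)$, Almost-ETH implies that no polynomial-time algorithm, given an $N$-vertex graph and an integer $k$, distinguishes between these cases:

- **Yes:** the graph has a $k$-clique.
- **No:** every $k$ vertices span at most $\rho\binom k2$ edges, where $\rho=2^{-(\log N)^{1-\varepsilon'}}$.

The proof in [17] is a deterministic reduction, so Assumption 2.2 gives the same conclusion for randomized algorithms.

We first record the form of the conditioning argument of [16] that we need.

**Lemma B.5.** *Let $\xi$ be uniform on $\{\pm1\}^D$. Let $Y$ be a jointly distributed variable with at most $e^h$ values, where $h\ge1$. There is a $\sigma$-field $\mathcal F$, generated by $Y$ and some coordinates of $\xi$, such that $\bar\xi=\mathbb E[\xi\mid\mathcal F]$ satisfies*
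$$\mathbb E\|\bar\xi\|^4=O(h^2),\qquad\mathbb E\|\operatorname{Cov}(\xi\mid\mathcal F)\|^2\le8D.$$

*Proof.* Suppose $\xi$ has conditional mean $z$ on an event of probability $\pi$. Jensen's inequality gives
$$\pi e^{\|z\|^2}\le\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2},$$
so $\|z\|^2\le2\ln(1/\pi)$.

If $\mathcal F$ reveals $Y$ and at most $\lceil h\rceil$ coordinates, it has at most $e^{3h}$ atoms. Therefore $\Pr[\|\bar\xi\|^2>6h+2u]\le e^{-u}$ for $u\ge0$. This gives the fourth-moment bound, and also $\mathbb E\|\bar\xi\|^2\le8h$.

Suppose we reveal one more coordinate $\xi_j$, and let $\Delta_i$ be the change in $\bar\xi_i$. Then
$$\operatorname{Cov}(\xi_i,\xi_j\mid\mathcal F)=\mathbb E[\Delta_i\xi_j\mid\mathcal F].$$
By Cauchy–Schwarz, $\mathbb E\|\bar\xi\|^2$ increases by at least $\mathbb E\sum_i\operatorname{Cov}(\xi_i,\xi_j\mid\mathcal F)^2$.

As long as the covariance bound fails, some coordinate gives an increase greater than $8$. This cannot happen $\lceil h\rceil$ times. ∎

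**Proof of Theorem 4, part 2.** Apply the cited theorem with $\varepsilon'=\varepsilon/2$. Let $G$ be the adjacency matrix of the graph. We may assume $k\ge4$, since smaller $k$ can be handled by exhaustive search.

**Construction.** Let $m$ be the least power of two with $m\ge N^{10}$. Put $n=m^2$ and $\ell=\lfloor m/k\rfloor\ge N^9$.

Color the vertices independently and uniformly with $k$ colors. Assign disjoint $\ell$-subsets of $[m]$ to the colors, and let $\Gamma_v$ be the subset assigned to the color of vertex $v$.

For each $v$ and $b\in\Gamma_v$, draw keys $x_{bv},y_{bv}\in\{\pm1\}^m$. For each ordered edge $(v,w)$ and $(b,c)\in\Gamma_v\times\Gamma_w$, draw a sign $\sigma^{vw}_{bc}$. All these choices are independent and uniform.

Let $A_{bc}$ be the slice whose rows have low half $b$ and whose columns have high half $c$. Define
$$A_{bc}=\sum_{\substack{(v,w):\,G_{vw}=1\\ b\in\Gamma_v,\ c\in\Gamma_w}}\sigma^{vw}_{bc}\,x_{bv}y_{cw}^\top.\tag{5}$$
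Then $\|A\|\le N^2n\le n^2$. We show that $\mathbb E\operatorname{gain}(\hat M)$ separates the two cases.

**Yes case.** Keep one clique vertex of each color that occurs in the clique. If there are $k'$ such colors, then $\mathbb Ek'\ge k/2$. By convexity, $\mathbb E[k'(k'-1)]\ge k^2/8$.

Let $M$ consist of the terms of (5) for which both vertices were kept. Its slices have the form $d_{bc}x_by_c^\top$, with scalars $d_{bc}$. This is a butterfly matrix. Put the entries of the $y_c$ on the input nodes, the $d_{bc}$ on the middle nodes, and the entries of the $x_b$ on the output nodes. Then absorb these node weights into adjacent edges.

The terms of (5) are uncorrelated. So, given the coloring, $\mathbb E\operatorname{gain}(M)=m^2\ell^2k'(k'-1)$. Hence
$$\mathbb E\operatorname{gain}(\hat M)\ge m^2\ell^2k^2/8-2.\tag{6}$$

**No case.** Fix the coloring and the signs $\sigma$. Let $\xi$ be the concatenation of all the keys, of length $D=2N\ell m$. Let $Y$ be a point of $\mathcal N$ closest to $\hat M$, so that their gains differ by at most one.

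Take $\mathcal F$ from Lemma B.5, and use bars for the conditional means of the keys. Since $Y$ is $\mathcal F$-measurable,
$$\mathbb E\operatorname{gain}(Y)=\mathbb E\big[2\langle\mathbb E[A\mid\mathcal F],Y\rangle-\|Y\|^2\big]\le\mathbb E\|\mathbb E[A\mid\mathcal F]\|^2.\tag{7}$$
Let $\bar A$ be given by (5) with every key replaced by its conditional mean. We bound three contributions to (7).

*Covariances.* Each entry of $\mathbb E[A\mid\mathcal F]-\bar A$ is a signed sum of at most $N^2$ conditional covariances. No covariance occurs in two entries. Thus
$$\mathbb E\|\mathbb E[A\mid\mathcal F]-\bar A\|^2\le8N^2D=o(m^2\ell^2).$$

*Cross terms in $\|\bar A\|^2$.* Two distinct ordered edges $(v,w)$ and $(v',w')$ interact only if they have the same pair of colors. They then contribute
$$\sum_{b,c}\sigma_{bc}^{vw}\sigma_{bc}^{v'w'}\langle\bar x_{bv},\bar x_{bv'}\rangle\langle\bar y_{cw},\bar y_{cw'}\rangle
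\le m^2\max_{f,f'\in\{\pm1\}^\ell}\sum_{b,c}\sigma_{bc}^{vw}\sigma_{bc}^{v'w'}f_bf'_c.$$
The right side depends only on $\sigma$. The maximum is over $4^\ell$ sums, each of $\ell^2$ independent signs, so its expectation over $\sigma$ is $O(\ell^{3/2})$. In expectation, all cross terms together contribute at most
$$O(N^4m^2\ell^{3/2})=o(m^2\ell^2).$$

*Diagonal terms in $\|\bar A\|^2$.* These sum to $m^2\ell^2\,z^\top Gz'$, where
$$z_v=\frac1{m\ell}\sum_{b\in\Gamma_v}\|\bar x_{bv}\|^2,\qquad z'_v=\frac1{m\ell}\sum_{b\in\Gamma_v}\|\bar y_{bv}\|^2.$$
Both vectors lie in $[0,1]^N$. Put
$$\lambda=1+\frac{\|\bar\xi\|^2}{m\ell\lfloor k/2\rfloor}.$$
Then $z/\lambda$ and $z'/\lambda$ have coordinate sums at most $\lfloor k/2\rfloor$. They are therefore convex combinations of indicators of sets of size at most $\lfloor k/2\rfloor$. Any two such sets lie in a common set of $k$ vertices, so
$$z^\top Gz'\le\lambda^2\rho k^2.$$
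Since $m\ell\lfloor k/2\rfloor=\Omega(n)$, Lemma B.5 gives $\mathbb E\lambda^2=O(1+h^2/n^2)$.

Combine these estimates with (7), and average over the coloring and the signs. We obtain
$$\mathbb E\operatorname{gain}(\hat M)\le m^2\ell^2\Big(O\big(\rho(1+h^2/n^2)\big)k^2+o(1)\Big).$$
Here $h/n=O(2^{(\log n)^{1-\varepsilon}}\log n)$, while $\rho=2^{-(\log N)^{1-\varepsilon/2}}$ and $\log n=\Theta(\log N)$. The expected gain is therefore $o(m^2\ell^2k^2)$.

The gain always lies in $[0,n^4]$. Averaging polynomially many independent trials thus estimates its expectation to within one, with high probability. By (6), this distinguishes the two cases, contradicting Assumption 2.2. ∎
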